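# The Computational Price of Certified Model Selection in Two-Player Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a confidence ellipsoid must be enlarged before a zero-sum linear quadratic game with a stabilizing Riccati solution can be found in it in polynomial time. The ellipsoid is known to contain such a game, and no spectral margin is prescribed for the output. Suppose that the state and minimizer weights are at least the identity. Let $\kappa$ bound the Riccati solution of that game, and let $\chi$ bound the condition number of the design matrix. We give a convex program that enlarges the radius by a factor of at most $2\sqrt{\kappa\chi}$. We then prove that, for $\kappa\ge3$ and $\kappa\chi$ above an absolute constant, this factor is optimal up to an absolute constant unless P = NP. For Gaussian trajectory data, we show that efficient estimators that always return a solvable game must lose a factor $\kappa^{1/2-o(1)}$ in worst-case error unless NP = RP.

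## I. Introduction

Zero-sum linear quadratic (LQ) games describe a controller that faces an adversary, and they underlie $H_\infty$ design [1]. Their saddle points come from a generalized algebraic Riccati equation (GARE). With one player and a positive definite state cost, the Riccati equation has a stabilizing solution for every controllable model, so a tiny perturbation repairs any estimate. With two players, solvability can fail on an open set. An estimate of a solvable game may therefore yield no policy at all.

Wang, Sun, and Malikopoulos [2] address this with a *certified surrogate*, which is a solvable model inside the least squares confidence ellipsoid. They look for it on the segment between the previous surrogate and the new estimate. Their error bound [2, Lemma 2], on which their regret analysis rests, presumes that this search succeeds.

Related corrections are known for a single agent. Stable models can be fitted by convex programming [3], by a projection whose error bound involves condition numbers [4], or by local optimization [5]. Semidefinite relaxation also makes optimistic learning of a regulator efficient [6]. On the negative side, static output feedback stabilization is NP-hard with bounded gains [7] and, as shown recently, with unrestricted gains [8], [9]. These hardness results concern perturbations with a prescribed structure, whereas every entry of a surrogate may move. To our knowledge, the complexity of certified selection has not been determined.

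In this paper, we ask how well any efficient rule can perform this step. Our hard instances have an unknown actuator matrix for the minimizer. Whatever this matrix is, the minimizer's gain vanishes on a subspace of half the state dimension, and the maximizer can act inside that subspace. We arrange that the game is solvable only if the subspace encodes an almost satisfying assignment of a Boolean formula.

Our contributions, under the normalization in Assumption 1, are as follows.

1. We give a polynomial-time rule that inflates the confidence radius by at most $2\sqrt{\kappa\chi}$. It preserves the solvability margin and stability, but not a prescribed spectral margin (Theorem 1).
2. For $\kappa\ge3$ and large $\kappa\chi$, we prove that inflation $c_0\sqrt{\kappa\chi}$ is NP-hard to achieve, where $c_0>0$ is absolute. This holds even when the true game has constant margins and the output needs none (Theorem 2).
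3. For Gaussian trajectory data with persistent excitation, we show that the $\kappa$-free error bound of [2, Lemma 2] cannot be attained efficiently by a certified estimator unless NP = RP (Theorem 3).

Section II defines the selection problem, and Section III gives the algorithm. Section IV proves the lower bound, Section V treats trajectory data, and Section VI concludes. Two proofs are deferred to the Appendix.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius, and $\|x\|_M^2=x^\top Mx$. All projectors are orthogonal. The letter $C$ denotes absolute constants whose values may change.

For symmetric $X$, let $\operatorname{neg}(X)$ be the Frobenius distance from $X$ to the positive semidefinite cone. This function is 1-Lipschitz, and $\operatorname{neg}(M^\top XM)\le\operatorname{neg}(X)$ whenever $\|M\|\le1$.

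### B. Regular Models

A model $\Theta=[A\ B_1\ B_2]\in\mathbb R^{n\times d}$, with $d=n+m_1+m_2$, defines the dynamics
$$x_{t+1}=Ax_t+B_1u_t+B_2v_t+w_t. \tag{1}$$
The input $u$ minimizes, and $v$ maximizes, the long-run average of
$$c(x,u,v)=x^\top Qx+u^\top R_uu-v^\top R_vv .$$
Put $B=[B_1\ B_2]$, $R=\operatorname{diag}(R_u,-R_v)$, and $H(P)=R+B^\top PB$. The GARE is
$$P=\mathcal T(P):=Q+A^\top PA-A^\top PBH(P)^{-1}B^\top PA. \tag{2}$$
The associated gains and closed-loop matrix are
$$\begin{bmatrix}K\\L\end{bmatrix}=H(P)^{-1}B^\top PA,\qquad A_{\rm cl}=A-B_1K-B_2L .$$

We call $\Theta$ *regular* if (2) has a solution $P\succeq0$ with $R_v-B_2^\top PB_2\succ0$ and $\rho(A_{\rm cl})<1$. For $\mu,\gamma>0$, we write $\Theta\in\mathcal R(\mu,\gamma,\kappa)$ if, in addition,
$$R_v-B_2^\top PB_2\succeq\mu I,\qquad \rho(A_{\rm cl})\le1-\gamma,\qquad P\preceq\kappa I .$$
This is the set $\theta_{\rm reg}(\mu,\gamma)$ of [2], together with a bound on $P$.

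### C. Certified Selection

An estimate $\widehat\Theta$, a design matrix $V$, and a radius $\beta>0$ define the confidence set
$$\mathcal C(\beta)=\{\Theta:\|(\Theta-\widehat\Theta)V^{1/2}\|_F\le\beta\}.$$

**Assumption 1.** $I\preceq Q\prec\kappa I$, $R_u\succeq I$, $R_v\succ\mu I$, and $I\preceq V\preceq\chi I$.

When $Q\succ0$, the lower bounds by $I$ are normalizations. We may scale all the weights together, and we may scale $V$ together with $\beta^2$.

A *selection rule* receives rational data $(Q,R_u,R_v,\mu,\kappa,\widehat\Theta,V,\beta)$ of any dimensions and always returns a regular model. It may fall back on the zero model, which is regular. The rule has *inflation factor* $\phi$ if its output lies in $\mathcal C(\phi\beta)$ whenever $\mathcal C(\beta)$ meets $\mathcal R(\mu,\gamma,\kappa)$ for some $\gamma>0$.

The analysis in [2] uses $\phi=1$. We seek the smallest factor attainable in polynomial time.

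## III. Algorithm Design

In this section, we replace the GARE by a dissipation inequality and search over the model and its certificate together.

### A. Certificates of Regularity

For a pair $(P,K)$ and $\sigma\in[0,1)$, consider the condition
$$c(x,-Kx,v)+\|(A-B_1K)x+B_2v\|_P^2\le(1-\sigma)\|x\|_P^2\quad\text{for all }x,v. \tag{3}$$
The next lemma is a quantitative form of a standard fact in $H_\infty$ theory [1]. Appendix A contains a proof.

**Lemma 1.**

(a) If $\Theta$ is regular, its pair $(P,K)$ satisfies (3) with $\sigma=0$. In particular, $P\succeq Q+K^\top R_uK$.

(b) Suppose that $(\bar P,\bar K)$ satisfies (3) with $\sigma>0$. Suppose also that $\bar P\succ0$, $R_v-B_2^\top\bar PB_2\succ0$, and $Q\succeq q\bar P$ with $q>0$. Then $\Theta$ is regular, with $P\preceq\bar P$ and $\rho(A_{\rm cl})^2\le1-q\sigma$.

### B. Convex Surrogate Selection

We use the usual variables $Y=\bar P^{-1}$ and $X=\bar KY$ [10]. As in [3], we weight the model correction by the Lyapunov matrix to obtain convexity. For unknowns $(Y,X,\Xi,\widetilde B_2)$, put
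$$M=\begin{bmatrix}\widehat AY-\widehat B_1X+\Xi&\widetilde B_2\\Y&0\\X&0\end{bmatrix}$$
and impose
$$Y\succ\kappa^{-1}I,\qquad\begin{bmatrix}R_v-\mu I&\widetilde B_2^\top\\\widetilde B_2&Y\end{bmatrix}\succ0, \tag{4}$$
$$\begin{bmatrix}\operatorname{diag}(Y,R_v)&M^\top\\M&\operatorname{diag}(Y,Q^{-1},R_u^{-1})\end{bmatrix}\succ0, \tag{5}$$
$$f:=\operatorname{tr}(\Xi Y^{-1}\Xi^\top)+\|\widetilde B_2-\widehat B_2\|_F^2<4\beta^2. \tag{6}$$
All of these constraints are convex.

> **Algorithm 1 (Convex certified selection).**
> 1. Search for a solution of (4)–(6) by the ellipsoid method, for a prescribed polynomial number of steps.
> 2. If one is found, return $\widetilde\Theta=[\widehat A+\Xi Y^{-1}\ \ \widehat B_1\ \ \widetilde B_2]$.
> 3. Otherwise, return the zero model.

**Theorem 1.** Under Assumption 1, Algorithm 1 runs in polynomial time and returns a regular model with solvability margin $\mu$ and $P\preceq\kappa I$. If some $\Theta_\star\in\mathcal R(\mu,\gamma,\kappa)$ satisfies $\|\Theta_\star-\widehat\Theta\|_F\le\beta$, then
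$$\|\widetilde\Theta-\widehat\Theta\|_F\le2\sqrt\kappa\,\beta .$$
In particular, the algorithm has inflation factor $2\sqrt{\kappa\chi}$.

*Proof.* Take a solution of (4)–(6), and put $\bar P=Y^{-1}$ and $\bar K=XY^{-1}$. By a Schur complement, (5) reads
$$M^\top\operatorname{diag}(\bar P,Q,R_u)M\prec\operatorname{diag}(Y,R_v).$$
Evaluating this at $(\bar Px,v)$ gives (3) for $\widetilde\Theta$ with some $\sigma>0$. Lemma 1(b) and (4) give regularity and both bounds on $P$. The zero model also has these properties. Moreover, $\|\Xi Y^{-1}\|_F^2\le\kappa\operatorname{tr}(\Xi Y^{-1}\Xi^\top)$, so (6) gives the distance bound.

It remains to show that a solution is found. Write $\Theta_\star-\widehat\Theta=[\Delta_A\ \Delta_1\ \Delta_2]$ and consider the point
$$Y=P_\star^{-1},\quad X=K_\star Y,\quad\Xi=(\Delta_A-\Delta_1K_\star)Y,\quad\widetilde B_2=\widehat B_2+\Delta_2 .$$
By Lemma 1(a), it satisfies the nonstrict forms of (4) and (5). Since $I+K_\star^\top K_\star\preceq P_\star$, it also satisfies
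$$f=\Big\|[\Delta_A\ \Delta_1]\begin{bmatrix}I\\-K_\star\end{bmatrix}P_\star^{-1/2}\Big\|_F^2+\|\Delta_2\|_F^2\le\beta^2 .$$

A second point, $Y=2(Q+\kappa I)^{-1}$, $X=0$, $\Xi=-\widehat AY$, $\widetilde B_2=0$, is rational and satisfies (4) and (5) strictly. Let $f_0$ be its value of $f$. Mix the two points with weight $\beta^2/(\beta^2+f_0)$ on the second.

The mixture has $f\le2\beta^2$, and it satisfies (4) and (5) with slack $2^{-\mathrm{poly}}$, where the polynomial is in the input length. Hence the feasible set contains a ball of radius $2^{-\mathrm{poly}}$. It also lies in a ball of radius $2^{\mathrm{poly}}$, because (5) gives $X^\top X\prec Y\prec I$ and (6) bounds the other variables. The ellipsoid method therefore finds a rational feasible point in polynomial time [11].

The inflation factor follows from $I\preceq V\preceq\chi I$. ∎

Thus the error bound in [2, Lemma 2] can be guaranteed efficiently with its factor $2$ replaced by $1+2\sqrt\kappa$.

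## IV. Hardness Analysis

In this section, we prove a matching lower bound. We first state a hard problem about subspaces and then embed it in a game.

### A. A Subspace Problem with a Constant Gap

Let $n=2m$. An instance consists of a rational symmetric $n\times n$ matrix $S$ with $\|S\|\le1$ and a matrix $O=\operatorname{diag}(\Sigma,-\Sigma)$, where $\Sigma$ is an $m\times m$ permutation matrix. A projector $\Pi$ of rank $m$ is *$\varepsilon$-admissible* if
$$\|\Pi O\Pi\|_F\le\varepsilon\sqrt n,\qquad\operatorname{neg}(\Pi S\Pi)\le\varepsilon\sqrt n .$$

**Lemma 2.** There is an absolute constant $\varepsilon_0\in(0,1/2)$ for which it is NP-hard to distinguish the following cases:

- (Y) a $0$-admissible projector exists;
- (N) no $\varepsilon_0$-admissible projector exists.

The proof is in Appendix B. The condition on $O$ makes the range of $\Pi$ close to the graph of an orthogonal matrix. The condition on $S$, combined with an expander, forces that matrix to encode a vector of signs, and it also tests the clauses of a formula on those signs.

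### B. Embedding in a Game

Given $(O,S)$, a rational $\kappa\ge3$, and a rational $\tau\in(0,1/20]$, set $m_1=m$, $m_2=n$, and
$$Q=\tfrac49\kappa I,\qquad R_u=I,\qquad R_v=\kappa I, \tag{7}$$
$$\widehat A=\tfrac56\,O\big(I-\tau^2(S+\tau I)\big),\qquad\widehat\Theta=[\widehat A\ \ 0\ \ I]. \tag{8}$$
The matrix $\widehat A$ is invertible, and $\|\widehat A\|\le0.9$. Write $\alpha=\tau^3$.

We first show that, in case (Y), a small actuator makes the game regular.

**Lemma 3.** In case (Y), there is a matrix $B_1$ such that
$$\|B_1\|_F^2\le\frac{36n}{\alpha\kappa},\qquad[\widehat A\ \ B_1\ \ I]\in\mathcal R\Big(\frac{\alpha\kappa}9,\frac\alpha{81},\kappa\Big).$$

*Proof.* Let $\mathcal N$ be the range of a $0$-admissible projector, and let $\mathcal M=\widehat A\mathcal N$. For $y,y'\in\mathcal N$ we have $y'^\top Oy=0$ and $y^\top Sy\ge0$. Hence
$$|y'^\top\widehat Ay|\le4\tau^2\|y'\|\,\|\widehat Ay\|,\qquad\|\widehat Ay\|^2\le\tfrac{25}{36}(1-2\tau^3+4\tau^4)\|y\|^2 .$$
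The first inequality gives $\|y+w\|^2\ge(1-16\tau^4)\|y\|^2$ for $y\in\mathcal N$ and $w\in\mathcal M$. In particular, $\mathbb R^n=\mathcal N\oplus\mathcal M$.

Define $A_0$ to equal $\widehat A$ on $\mathcal N$ and zero on $\mathcal M$. Its range is $\mathcal M$. Since $\tau\le1/20$,
$$\|A_0\|^2\le\frac{25}{36}\cdot\frac{1-2\tau^3+4\tau^4}{1-16\tau^4}\le\frac{25}{36}(1-\alpha).$$
Let the columns of $N_\perp$ be an orthonormal basis of $\mathcal N^\perp$, and put
$$\bar K=\sqrt{\frac{\alpha\kappa}{18}}\,N_\perp^\top,\qquad B_1=\sqrt{\frac{18}{\alpha\kappa}}\,(\widehat A-A_0)N_\perp .$$
Then $\widehat A-B_1\bar K=A_0$, because $\widehat A-A_0$ vanishes on $\mathcal N$. The bound on $\|B_1\|_F$ follows from $\|\widehat A-A_0\|\le2$.

Let $E$ be the projector onto $\mathcal M^\perp$, and put $P_0=(4+\alpha)I+(5-2\alpha)E$. Its eigenvalues are $4+\alpha$ on $\mathcal M$ and $9-\alpha$ on $\mathcal M^\perp$. Since $A_0x=A_0Ex\in\mathcal M$,
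$$\begin{aligned}\max_v\big\{\|A_0x+v\|_{P_0}^2-9\|v\|^2\big\}&=\frac{9(4+\alpha)}{5-\alpha}\|A_0x\|^2\\&\le5\,\frac{(1+\alpha/4)(1-\alpha)}{1-\alpha/5}\|Ex\|^2\le(5-2\alpha)\|Ex\|^2 .\end{aligned}$$
With $\bar P=\kappa P_0/9$, the left side of (3) is therefore at most
$$\frac\kappa9\Big[\Big(4+\frac\alpha2\Big)\|x\|^2+(5-2\alpha)\|Ex\|^2\Big]\le\Big(1-\frac\alpha{18}\Big)\|x\|_{\bar P}^2 .$$
Also, $R_v-\bar P\succeq(\alpha\kappa/9)I$ and $Q\succeq\frac49\bar P$. Lemma 1(b) gives regularity, $P\preceq\bar P\preceq\kappa I$, and $\rho(A_{\rm cl})^2\le1-2\alpha/81$. ∎

The converse places no restriction on the actuator matrix.

**Lemma 4.** There is an absolute constant $C_1$ with the following property. Let $[A\ B_1\ B_2]$ be regular, with minimizer gain $K$, and suppose that
$$\big\|[A-\widehat A\ \ \ B_2-I]\big\|_F\le\tau^5\sqrt n. \tag{9}$$
Then the projector $\Pi$ onto any $m$-dimensional subspace $\mathcal N\subseteq\ker K$ is $C_1\tau$-admissible.

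Such a subspace exists because $K$ has $m$ rows and $2m$ columns.

*Proof.* The constants in this proof do not depend on $\tau$. At most $\tau^2n$ singular values of the matrix in (9) exceed $\tau^4$. We can thus write it as $\Delta'+\Delta''$, where $\|\Delta'\|\le\tau^4$ and $\operatorname{rank}\Delta''\le\tau^2n$. Put $[A'\ B_2']=[\widehat A\ \ I]+\Delta'$.

For $x_1,x_2\in\mathcal N$, define
$$x_0=0,\qquad x_3=\tfrac95\widehat Ax_2,\qquad v_t=(B_2')^{-1}(x_{t+1}-A'x_t),\quad t=0,1,2 .$$
The linear map $(x_1,x_2)\mapsto\big(\Delta''[x_t^\top\ v_t^\top]^\top\big)_{t=0,1,2}$ has rank at most $3\tau^2n$. It therefore vanishes on $\mathcal N'\times\mathcal N'$ for some subspace $\mathcal N'$ of codimension at most $6\tau^2n$ in $\mathcal N$.

For $x_1,x_2\in\mathcal N'$ and $t=0,1,2$, we have $Kx_t=0$ and $x_{t+1}=(A-B_1K)x_t+B_2v_t$. Sum the inequality of Lemma 1(a) over these three steps and use $P\succeq Q$. This gives
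$$4\big(\|x_1\|^2+\|x_2\|^2+\|x_3\|^2\big)\le9\big(\|v_0\|^2+\|v_1\|^2+\|v_2\|^2\big).$$
Up to errors of size $C\tau^4(\|x_1\|+\|x_2\|)$, the vectors $v_0,v_1,v_2$ equal $x_1$, $x_2-\widehat Ax_1$, and $\frac45\widehat Ax_2$. Expanding, we obtain
$$18x_2^\top\widehat Ax_1\le14\|x_1\|^2+5\|x_2\|^2-\tfrac{36}5\|\widehat Ax_2\|^2+C\tau^4\big(\|x_1\|^2+\|x_2\|^2\big).$$
By (8), $\frac{36}5\|\widehat Ax_2\|^2\ge5\|x_2\|^2-10\tau^2x_2^\top(S+\tau I)x_2$. Hence
$$18x_2^\top\widehat Ax_1\le14\|x_1\|^2+10\tau^2x_2^\top(S+\tau I)x_2+C\tau^4\big(\|x_1\|^2+\|x_2\|^2\big). \tag{10}$$

Let $\Pi'$ be the projector onto $\mathcal N'$. Setting $x_1=0$ in (10) gives $\Pi'S\Pi'\succeq-C\tau I$. Setting $x_1=\pm\tau y_1$ and $x_2=y_2$ for unit vectors $y_1,y_2\in\mathcal N'$ gives $|y_2^\top\widehat Ay_1|\le C\tau$, and so $\|\Pi'O\Pi'\|\le C\tau$. Since $\|\Pi-\Pi'\|_F\le\tau\sqrt{6n}$, both admissibility bounds follow. ∎

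### C. Main Result

We now fix a rational $\tau\le\min\{1/20,\varepsilon_0/C_1\}$ and put $c_0=\tau^7/12$.

**Theorem 2.** Fix rationals $\kappa\ge3$ and $\chi\ge1$ with $c_0\sqrt{\kappa\chi}\ge1$. For inputs satisfying Assumption 1 with $\mu=c_0\kappa$, it is NP-hard to distinguish the following cases:

- (i) $\mathcal C(\beta)$ contains a model in $\mathcal R(c_0\kappa,c_0,\kappa)$;
- (ii) $\mathcal C(c_0\sqrt{\kappa\chi}\,\beta)$ contains no regular model.

Consequently, unless P = NP, the best polynomial-time inflation factor lies between $c_0\sqrt{\kappa\chi}$ and $2\sqrt{\kappa\chi}$.

*Proof.* Use (7) and (8) with $V=\operatorname{diag}(\chi I_n,I_m,\chi I_n)$. Choose a rational $\beta$ with
$$6\sqrt{n/(\alpha\kappa)}\le\beta\le12\sqrt{n/(\alpha\kappa)} .$$
In case (Y), Lemma 3 gives (i), since $c_0\le\alpha/81$.

Every model in $\mathcal C(c_0\sqrt{\kappa\chi}\,\beta)$ satisfies
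$$\big\|[A-\widehat A\ \ \ B_2-I]\big\|_F\le c_0\sqrt\kappa\,\beta\le\tau^5\sqrt n .$$
If such a model were regular, Lemma 4 would give an $\varepsilon_0$-admissible projector. Thus (N) implies (ii), and Lemma 2 proves hardness.

A selection rule with inflation factor $c_0\sqrt{\kappa\chi}$ would distinguish the two cases, because we can test whether its output lies in the inflated set. The upper bound is Theorem 1. ∎

With $\chi=1$ and a large constant $\kappa$, the selection step of [2] is thus NP-hard even for a spherical confidence set. With $\kappa=3$, the theorem gives the cost of uneven excitation in a well-conditioned game.

The segment search of [2] can also fail on these instances without any complexity assumption. Suppose that the previous surrogate has $B_1=0$. Then every regular model on the segment to $\widehat\Theta$ has $K=0$. If one of them lay in the inflated set, Lemma 4 would apply to the projector onto the first $m$ coordinates. That projector has $\|\Pi O\Pi\|_F=\sqrt{n/2}>\varepsilon_0\sqrt n$, a contradiction. Hence the search finds nothing, even in case (i).

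## V. Results for Trajectory Data

In this section, we show that the obstruction persists when the estimator sees data generated by a regular game.

Let $x_0=0$, and run (1) for $t$ steps with independent standard Gaussian $u_s,v_s,w_s$. The weights satisfy Assumption 1 with $\mu=c_0\kappa$. The true model satisfies
$$\Theta_\star\in\mathcal R(c_0\kappa,c_0,\kappa),\qquad\|A\|\le0.9,\qquad\|B_1\|,\|B_2\|\le1. \tag{11}$$

A *certified estimator* receives the weights, $\kappa$, and the trajectory, and it always returns a regular model. It may be randomized. It *achieves* an error bound if $\|\widetilde\Theta-\Theta_\star\|_F$ obeys that bound with probability at least $2/3$ for all such weights and models. A polynomial-time estimator reads polynomially many bits of the data and may use time polynomial in $t$, $d$, and the length of its other inputs.

**Theorem 3.** In this setting, the following statements hold.

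(a) For $t\ge Cd^2$, some certified estimator achieves error $Cd/\sqrt t$.

(b) For $t\ge Cd^2$, a polynomial-time certified estimator achieves error $Cd\sqrt{\kappa/t}$.

(c) Let $b,\zeta>0$ be constants. Unless NP = RP, no polynomial-time certified estimator achieves error $d^b\kappa^{1/2-\zeta}/\sqrt t$ for all dimensions, all $\kappa\ge3$, and all $t\ge d^b$.

*Proof.* Let $z_s=(x_s,u_s,v_s)$ and $V_t=\sum_{s<t}z_sz_s^\top$. The process $z_s$ is Gaussian. It satisfies $\mathbb E z_sz_s^\top\succeq I$ for $s\ge1$, and (11) gives $\|\mathbb E z_sz_{s'}^\top\|\le C(0.9)^{|s-s'|}$. The Gaussian fourth-moment formula and the independence of the noise then give
$$\mathbb E\|V_t-\mathbb EV_t\|_F^2\le Cd^2t,\qquad\mathbb E\Big\|\sum_{s<t}w_sz_s^\top\Big\|_F^2\le Cd^2t .$$
For $t\ge Cd^2$, Markov's inequality shows that, with probability at least $2/3$, we have $V_t\succeq(t/2)I$ and least squares error at most $\beta:=Cd/\sqrt t$.

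Returning any regular model within $\beta$ of the least squares estimate, or zero if there is none, proves (a). Applying Algorithm 1 to the estimate proves (b).

For (c), take an instance of Lemma 2 and form (7) and (8). Its proof allows us to assume that $n$ exceeds any given constant. Fix an integer $j>\max\{b,b/\zeta\}$, and set
$$t=d^j,\qquad\kappa=900nt/\alpha .$$
Simulate a trajectory of the known model $\widehat\Theta$. The bits read by the estimator can be sampled in polynomial time to within total variation $0.01$. Run the estimator, and accept if $\|\widetilde\Theta-\widehat\Theta\|_F\le\tau^5\sqrt n$.

In case (N), Lemma 4 shows that we never accept.

In case (Y), let $\Theta_\star$ be the model of Lemma 3. It has $\|B_1\|_F^2\le1/(25t)$ and satisfies (11). The Kullback–Leibler divergence between the trajectory laws of $\Theta_\star$ and $\widehat\Theta$ is $\frac t2\|B_1\|_F^2\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$. Thus, with probability at least $2/3-0.11>1/2$,
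$$\|\widetilde\Theta-\widehat\Theta\|_F\le\frac{d^b\kappa^{1/2-\zeta}}{\sqrt t}+1\le30\,d^{\,b-j\zeta}\sqrt{n/\alpha}+1 .$$
For large $n$, this is below $\tau^5\sqrt n$, so we accept. An NP-hard problem is therefore solved with one-sided error, and NP = RP. ∎

The hard sample size is of order $\kappa/n$. Part (c) therefore concerns the initial phase of learning and places no restriction on the limit $t\to\infty$ for a fixed game.

## VI. Concluding Remarks

In this paper, we showed that the optimal polynomial-time inflation factor for certified selection has order $\sqrt{\kappa\chi}$, under Assumption 1, for $\kappa\ge3$ and large $\kappa\chi$, and unless P = NP. The exponent of $\kappa$ is also optimal for certified estimation from Gaussian trajectories unless NP = RP. These bounds concern methods that return a solvable model, and we do not claim a regret lower bound for other methods.

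Several questions remain. Our constant $c_0$ is very small, and the input dimensions of our hard instances grow with $n$, so the case of a fixed number of inputs is not settled here. The upper bound also does not cover singular $Q$ or a prescribed spectral margin.

## Appendix

### A. Proof of Lemma 1

(a) Completing the square in (2) gives
$$c(x,u,v)+\|Ax+B_1u+B_2v\|_P^2-\|x\|_P^2=e^\top H(P)e,\qquad e=\begin{bmatrix}u+Kx\\v+Lx\end{bmatrix}.$$
For $u=-Kx$, the right side is nonpositive because $B_2^\top PB_2\prec R_v$. This is (3). Taking $v=0$ gives the bound on $P$.

(b) For $0\preceq X\preceq\bar P$, the function $c(x,u,v)+\|Ax+B_1u+B_2v\|_X^2$ is strictly convex in $u$ and strictly concave in $v$. Its saddle value is $x^\top\mathcal T(X)x$. Hence $\mathcal T$ is continuous and monotone on this set.

We have $\mathcal T(0)=Q$, and (3) gives $\mathcal T(\bar P)\preceq(1-\sigma)\bar P$. The iterates of $\mathcal T$ from $0$ therefore increase to a solution $P$ of (2) with $Q\preceq P\preceq(1-\sigma)\bar P$.

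To prove stability, put $G=BR^{-1}B^\top$. For $0\prec X\preceq\bar P$, the inequality $B_2^\top XB_2\prec R_v$ implies $X^{-1}+G\succ0$. The matrix inversion lemma gives
$$\mathcal T(X)=Q+A^\top(X^{-1}+G)^{-1}A,\qquad PA_{\rm cl}=(P^{-1}+G)^{-1}A,$$
and also
$$\xi^\top\mathcal T(\bar P)^{-1}\xi=\min_y\big\{\|\xi-A^\top y\|_{Q^{-1}}^2+\|y\|_{\bar P^{-1}+G}^2\big\}.$$

Insert $\xi=Px$ and $y=PA_{\rm cl}x$. Then $\xi-A^\top y=Qx$ and $\|y\|^2_{P^{-1}+G}=x^\top(P-Q)x$. With $E=P^{-1}-\bar P^{-1}\succ0$, we obtain
$$(1+\sigma)\|\xi\|_{\bar P^{-1}}^2\le\xi^\top\mathcal T(\bar P)^{-1}\xi\le\|\xi\|_{P^{-1}}^2-\|y\|_E^2 .$$
Since $\bar P^{-1}\succeq qQ^{-1}\succeq qE$, this yields $\|PA_{\rm cl}x\|_E^2\le(1-q\sigma)\|Px\|_E^2$ for every $x$. The spectral bound follows. ∎

### B. Proof of Lemma 2

We use two published results.

**Fact 1** (Feige [12, Section 2.1]). Consider CNF formulas in which every clause has three distinct variables and every variable occurs exactly five times. For some absolute $\varepsilon_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_1$ fraction of the clauses.

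**Fact 2** (property (T) of $SL_3(\mathbb Z)$, due to Kazhdan; see [13]). In every orthogonal representation of $SL_3(\mathbb Z)$, the distance from a vector $\xi$ to the invariant vectors is at most $C\max_g\|g\xi-\xi\|$. Here $g$ ranges over the six elementary matrices $I+e_ie_j^\top$, $i\ne j$, and $C$ is absolute.

Applying such a spectral gap to the conjugation action on matrices is the standard construction of quantum expanders; see, for example, [14].

**Encoding assignments.** Take a formula as in Fact 1, with $k$ variables and $5k/3$ clauses. By taking disjoint copies, we may assume that $k$ exceeds any given constant, and in particular that $k\ge1/\varepsilon_0$.

Let $\Omega$ be the set of pairs $(o,i)$, where $o$ is an occurrence of a variable in a clause and $i\in\{0,1\}$. Thus $|\Omega|=10k$. Choose a prime $p\in[10k,20k]$, and put $D=p^2+p+1$ and $h=10kD$. On $\mathbb R^h=\mathbb R^\Omega\otimes\mathbb R^D$, define nine orthogonal matrices.

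- $W_0=I$.
- For $1\le j\le6$, $W_j=I\otimes\varrho_j$. The $\varrho_j$ are the permutation matrices by which the six elementary matrices act on the $D$ points of the projective plane over $\mathbb F_p$.
- $W_7=\bigoplus_{\omega\in\Omega}\operatorname{diag}(b_\omega)$. The $b_\omega\in\{\pm1\}^D$ are distinct rows of the Sylvester–Hadamard matrix whose order lies in $(D/2,D]$, padded with ones. Thus $\|b_\omega-b_{\omega'}\|^2\ge D$ for $\omega\ne\omega'$.
- $W_8=\pi\otimes I$, where $\pi$ cyclically permutes the five occurrences of each variable and leaves $i$ unchanged.

For $s\in\{\pm1\}^\Omega$, put $Z_s=\operatorname{diag}(s)\otimes I$. Call $s$ *consistent* if it is invariant under $\pi$. In that case, $Z_s$ commutes with every $W_j$, and $y_o=s_{o,0}s_{o,1}$ defines a $\pm1$ assignment of the variables. Every assignment arises in this way.

**Encoding clauses.** Let $a_o\in\{\pm1\}$ be the value that makes the literal at $o$ true. Put $f_o(y)=e_{o,0}+ye_{o,1}$, and for each clause $\Gamma$ put $g_\Gamma=\sum_{o\in\Gamma}f_o(a_o)$. Define
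$$T_1=\frac13\Big(I+\frac15\sum_\Gamma g_\Gamma g_\Gamma^\top\Big)\otimes I,\qquad T_2=\frac13\Big(2I+\frac12\sum_of_o(1)f_o(1)^\top\Big)\otimes I .$$
Both matrices lie between $I/3$ and $I$.

For consistent $s$, the matrix $3(Z_sT_2Z_s-T_1)$ is block diagonal. For each clause, it has $D$ copies of the $6\times6$ block
$$I+E_\Gamma-\tfrac15g_\Gamma g_\Gamma^\top,\qquad E_\Gamma=\tfrac12\sum_{o\in\Gamma}f_o(y_o)f_o(y_o)^\top .$$
Here $E_\Gamma$ is a projector. If the clause has $\ell$ true literals, then $g_\Gamma^\top(I+E_\Gamma)^{-1}g_\Gamma=6-\ell$. The block is therefore positive semidefinite when $\ell\ge1$. When $\ell=0$, its only negative eigenvalue is $-1/5$. If the assignment violates $\nu(s)$ clauses, we conclude that
$$\operatorname{neg}(Z_sT_2Z_s-T_1)^2=D\,\nu(s)/225. \tag{12}$$

**The instance.** Let $m=513h$, and identify $\mathbb R^m$ with $\mathbb R^{\mathbb Z_{513}}\otimes\mathbb R^h$. Define
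$$\Sigma(e_i\otimes\xi)=e_{i-1}\otimes\xi,\qquad F\xi=\frac13\sum_{j=0}^8e_{2^j}\otimes W_j\xi .$$
For $1\le j\le8$ and $0\le a,a'\le8$, the congruence $2^a-2^{a'}\equiv2^j-1\pmod{513}$ forces $a=j$ and $a'=0$. Hence
$$F^\top F=I,\qquad F^\top\Sigma^{2^j-1}F=W_j/9\quad(1\le j\le8). \tag{13}$$
Set $S_i=FT_iF^\top$, $S=\operatorname{diag}(-S_1,S_2)$, and $O=\operatorname{diag}(\Sigma,-\Sigma)$. These matrices are rational and computable in polynomial time, and $\|S\|\le1$.

For an orthogonal $m\times m$ matrix $U$, let $N_U=\frac1{\sqrt2}\begin{bmatrix}I\\U\end{bmatrix}$. Then $N_UN_U^\top$ is a projector of rank $m$, and
$$2N_U^\top ON_U=\Sigma-U^\top\Sigma U,\qquad2N_U^\top SN_U=U^\top S_2U-S_1. \tag{14}$$

**Satisfiable formulas.** Let $s$ be consistent with $\nu(s)=0$, and take $U=I\otimes Z_s$. This symmetric matrix commutes with $\Sigma$ and satisfies $UF=FZ_s$. By (12),
$$U^\top S_2U-S_1=F(Z_sT_2Z_s-T_1)F^\top\succeq0 .$$
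By (14), $N_UN_U^\top$ is $0$-admissible.

**Recovering an assignment.** Suppose that $\Pi$ is $\varepsilon$-admissible, where $1/k\le\varepsilon\le1$. We construct an assignment that violates at most $C\varepsilon k$ clauses. No constant below depends on $\varepsilon$.

*Step 1: $\Pi$ is close to a graph projector.* Put $\Pi^\perp=I-\Pi$ and $J=\Pi-\Pi^\perp$. Since $O$ is orthogonal and both projectors have rank $m$,
$$\|\Pi^\perp O\Pi^\perp\|_F^2=m-\|\Pi O\Pi^\perp\|_F^2=\|\Pi O\Pi\|_F^2 .$$
Therefore $JO+OJ=2(\Pi O\Pi-\Pi^\perp O\Pi^\perp)$ has Frobenius norm at most $4\varepsilon\sqrt n$. Since $513$ is odd, telescoping gives $\|JO^{513}+O^{513}J\|_F\le C\varepsilon\sqrt n$.

Now $O^{513}=\operatorname{diag}(I,-I)$, so the diagonal blocks $J_{11}$ and $J_{22}$ have Frobenius norm at most $C\varepsilon\sqrt n$. From $J^2=I$ we get $J_{21}^\top J_{21}=I-J_{11}^2$. An orthogonal polar factor $U$ of $J_{21}$ thus satisfies $\|J_{21}-U\|_F\le\|J_{11}\|_F$. It follows that $\|\Pi-N_UN_U^\top\|_F\le C\varepsilon\sqrt n$, and (14) gives
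$$\|U^\top\Sigma U-\Sigma\|_F\le C\varepsilon\sqrt n,\qquad\operatorname{neg}(U^\top S_2U-S_1)\le C\varepsilon\sqrt n. \tag{15}$$

*Step 2: $U$ almost preserves the range of $F$.* Write $UF=FZ+G$, where $Z=F^\top UF$ and $G=(I-FF^\top)UF$. Multiplying $U^\top S_2U-S_1$ on the left by $(I-FF^\top)U$ and on the right by its transpose gives $-GT_1G^\top$. By (15), $\|GT_1G^\top\|_F\le C\varepsilon\sqrt n$. Hence
$$\|G\|_F^2\le3\operatorname{tr}(GT_1G^\top)\le C\varepsilon n .$$

From now on, $X\approx Y$ means $\|X-Y\|_F\le C\sqrt{\varepsilon n}$. We have $\|Z\|\le1$, $UF\approx FZ$, and $Z^\top Z=I-G^\top G\approx I$. Since $Z$ is square, $ZZ^\top\approx I$ as well. For $1\le j\le8$, (13) and (15) give
$$Z^\top W_jZ\approx9F^\top U^\top\Sigma^{2^j-1}UF\approx W_j,$$
so $W_jZ\approx ZW_j$. Compressing the second bound in (15) by $F$ also gives
$$\operatorname{neg}(Z^\top T_2Z-T_1)\le C\varepsilon\sqrt n. \tag{16}$$

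*Step 3: $Z$ is close to a consistent sign matrix.* Apply Fact 2 to the conjugation action on $h\times h$ matrices. It gives $Z\approx\bar Z$, where $\bar Z$ is the average of the conjugates of $Z$ under the finite group generated by $W_1,\dots,W_6$. In particular, $\|\bar Z\|\le1$.

The group $SL_3(\mathbb F_p)$ is generated by the elementary matrices and acts doubly transitively on the projective plane. Consequently, with $E=\mathbf 1\mathbf 1^\top/D$,
$$\bar Z=Z'\otimes(I-E)+Z''\otimes E,\qquad\|Z'\|,\|Z''\|\le1 .$$
Since $D\ge k\ge1/\varepsilon$, we have $\|\bar Z-Z'\otimes I\|_F^2\le4|\Omega|\le4\varepsilon n$. Thus $Z\approx Z'\otimes I$.

Approximate commutation with $W_7$ now gives
$$D\sum_{\omega\ne\omega'}(Z'_{\omega\omega'})^2\le\sum_{\omega,\omega'}(Z'_{\omega\omega'})^2\|b_\omega-b_{\omega'}\|^2\le C\varepsilon n .$$
Hence $Z\approx\operatorname{diag}(z)\otimes I$, where $z_\omega=Z'_{\omega\omega}\in[-1,1]$. Let $s_\omega$ be the sign of $z_\omega$, with either choice at zero. Since $|s_\omega-z_\omega|\le1-z_\omega^2$ and $Z^\top Z\approx I$, we get $Z\approx Z_s$.

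Approximate commutation with $W_8$ shows that $s$ is nonconstant on at most $C\varepsilon n/D$ cycles of $\pi$. Each cycle has length five. We can therefore make $s$ consistent while keeping $Z\approx Z_s$.

Finally, (12) and (16) give $D\nu(s)\le C\varepsilon n$. Since $n=10260\,kD$, the assignment violates at most $C_2\varepsilon k$ clauses for an absolute constant $C_2$. Choose $\varepsilon_0<\min\{1/2,\varepsilon_1/C_2\}$. If every assignment violates an $\varepsilon_1$ fraction of the clauses, then no $\varepsilon_0$-admissible projector exists. Fact 1 completes the proof. ∎
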